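# Beyond pooling: a cube law for noise mitigation in layered analog neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise in analog neural networks is usually reduced by averaging. With $K$ physical neurons per trained neuron this divides the noise variance by $K$, so a signal-preserving network of depth $L$ needs $K$ proportional to $L$. We show that the variance can be divided by $K^3$, up to logarithmic factors. The hardware is a strictly layered network of sigmoidal neurons with exact weights and unrestricted gain. Neuron outputs carry Gaussian noise of any fixed strength, together with bounded fluctuations shared within a layer. The construction covers trained networks with bounded signals, bounded matrix norms and an efficiently computable Lipschitz activation. It uses digital input and output and increases the depth by a polylogarithmic factor. We prove that the exponent 3 is optimal for Gaussian linear networks in the limit of large width, within two classes of layer-by-layer designs. In the first, each trained neuron is encoded arbitrarily into at most $K$ physical neurons. In the second, the weights are encoded by an arbitrary affine map. In this setting depth $L$ costs redundancy $L^{1/3}$, up to logarithms. Adding sinusoidal neurons lowers the cost to a power of $\log L$.

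## I. INTRODUCTION

Analog hardware evaluates a dense layer in one physical step, but each of its neurons adds noise. Semenova, Larger and Brunner [1] described how this noise travels through deep networks. They found that it stops accumulating when the activation's slope is below one. Such a contraction also erases the differences between inputs, whereas in a network that preserves its signal every layer adds to the error. Their paper ends by asking what accuracy the internal noise permits and which architectures are robust to it.

The established remedy is pooling: each neuron is copied $K$ times and the copies are averaged [2]. A recent study describes pooling as optimal for this type of noise [3], and the provable designs of Kosmella, Stabile and Sanders also rest on averaging [4]. Zlokapa *et al.* obtain polylogarithmic overhead with sinusoidal neurons, for Boolean formulas and signals from a discrete set [5]. Bit slicing, residue arithmetic and analog codes address other limits on precision [6,7]. Fully digital arithmetic removes the noise, but its cost per neuron grows with the width of the network. To our knowledge, the best error attainable with a width-independent redundancy has not been determined.

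Here we show that sigmoidal hardware can reach an error variance of order $K^{-3}$ per layer, up to logarithms. For wide Gaussian linear networks, we show that no local or affine design (Sec. II C) does better by more than logarithmic factors.

The gain comes from one feature of the model of [1]: all receivers of a neuron see the same noisy output. A layer can therefore measure the noisy input it actually received, along with the weighted sums of that same input. Pooling confines both to windows of size $K^{-1/2}$, and $K$ comparators resolve such a window to $K^{-3/2}$. The measured input error is then sent through the weights again and subtracted.

Several ingredients are classical. They include signal restoration [8], feedforward error cancellation [9], iterative refinement [6,10], bit-serial products with parallel converters [11], and noise acting as dither [12]. In our construction all of these, including the digital logic, run on the noisy neurons themselves.

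## II. NEURAL NETWORKS AND NOISY NEURONS

### A. Trained and physical networks

The *trained network* has width $n$ and computes
$$x_l=\varphi(W_lx_{l-1}+b_l),\qquad l=1,\dots,L .$$
It is to be run on a *physical network*, in which each layer reads only the outputs $y^-$ of the layer before it. Physical neuron $j$ has state
$$s_j=f(a_j\cdot y^-+\beta_j).$$
The weights $a_j$ and biases $\beta_j$ are arbitrary real numbers. The activation $f$ is *sigmoidal*: nondecreasing and left-continuous, with limits $0$ and $1$.

### B. Types of noise

The output of neuron $j$ is
$$y_j=\theta+\gamma\,(1+\tau\xi_j')\,s_j+\sigma\xi_j . \tag{1}$$
The $\xi_j,\xi_j'$ are independent standard Gaussians, and $\sigma>0$, $\tau\ge0$ are arbitrary constants. The offset $\theta$ and gain $\gamma$ are shared by a layer and drawn independently for each layer. They may have any law with $|\theta|\le1$ and $\frac12\le\gamma\le2$.

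These are the four noise types of [1], except that the shared terms are bounded. At the intensities used there, the bounds lie more than eleven standard deviations from the mean.

### C. Designs and their redundancy

A *design* consists of an input layer followed by $L$ *stages*. The input states are a fixed function of $x_0$ with values in $[0,1]$. Stage $l$ is a stack of any number of physical layers, whose parameters are measurable functions of $(W_l,b_l)$. The output is a fixed function of the last layer's outputs.

A design has *redundancy* $K$ if no layer has more than $Kn$ neurons and the design is of one of two kinds.

* **Local.** Each row of $(W_l,b_l)$ is assigned a fixed set of at most $K$ neurons of stage $l$. No other neuron's parameters depend on that row. The sets may overlap, and the dependence is arbitrary.
* **Affine.** At most $Kn$ neurons of stage $l$ depend on $(W_l,b_l)$, and their parameters are affine functions of it.

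Pooling is of both kinds. Bit slicing and residue encodings of the weights are local, and linear checksum codes are affine.

### D. Main results

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change from line to line and never depend on $n$, $L$, $K$ or $\eta$.

**Theorem 1.** *Let $\varphi:\mathbb R\to[-1,1]$ be 1-Lipschitz, constant on $(-\infty,-1]$ and on $[1,\infty)$, and computable to $B$ bits by Boolean circuits of size $B^{O(1)}$. Fix $A\ge1$. For every sufficiently small $\eta>0$ and all $n,L$, there is a local design with*
$$K\le\eta^{-2/3}\log^C(1/\eta)$$
*and at most $\log^C(1/\eta)$ layers per stage that has the following property. Whenever $x_0,b_l\in[-1,1]^n$ and $\|W_l\|\le A$, its output is the last term of a sequence*
$$\tilde x_0=x_0+r_0,\qquad \tilde x_l=\varphi(W_l\tilde x_{l-1}+b_l+\zeta_l)+r_l . \tag{2}$$
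*Given $\tilde x_0,\dots,\tilde x_{l-1}$, the vector $\zeta_l$ has mean zero and covariance at most $\eta^2I$. Moreover, $\mathrm E\|r_l\|^2\le n\exp(-c\log^2(1/\eta))$.*

The design thus behaves like the trained network with neuron noise of size $\eta=K^{-3/2}\log^CK$. Other bounded signal ranges are covered by rescaling and clipping.

To measure accumulation with depth we use the *Gaussian network*, the simplest network whose mean-square gain per layer is one. Here $x_l=W_lx_{l-1}$, the $W_l$ have independent $N(0,1/n)$ entries, and $x_0\sim N(0,I)$. Put
$$\mathcal E=\tfrac1n\,\mathrm E\|\text{output}-x_L\|^2 .$$
The signal has unit power, so $1/\mathcal E$ is the signal-to-noise ratio in power.

**Theorem 2 (cube law).** *Fix $K\ge3$ and $L\ge1$, and consider designs of redundancy $K$ for the Gaussian network as $n\to\infty$.*

*(a) There are local designs with $\limsup\mathcal E\le CL\,K^{-3}\log^CK$.*

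*(b) All local designs have $\liminf\mathcal E\ge c\min\{1,LK^{-3}\}$.*

*(c) All affine designs have $\liminf\mathcal E\ge c\min\{1,LK^{-3}\log^{-4}K\}$.*

*The constants depend only on $\sigma$ and $\tau$.*

**Theorem 3.** *Suppose that neurons with activation $(1+\cos t)/2$ may be used alongside the sigmoidal ones. Then Theorem 1 holds with $\zeta_l=0$ and $K\le\log^C(1/\eta)$. For the Gaussian network there are local designs with $\limsup\mathcal E\le CL^2\exp(-K^c)$.*

## III. SUPPRESSING NOISE BEYOND AVERAGING

Set $\Lambda=\lceil\log(1/\eta)\rceil$ and $B=\Lambda^2$. Let $q$ be a power of two comparable to a small multiple of $\eta$. Let $m$ be a power of four comparable to $\eta^{-2/3}$.

A number is *negligible* if it is $O(\exp(-c\Lambda^2))$. Multiplication by a power of $1/\eta$ preserves this. *Almost always* means outside an event of negligible probability.

A random vector is negligible if $\mathrm E\|\cdot\|^2/n$ is negligible, and multiplication by $W$ preserves this. For vectors whose coordinates have bounded fourth moments, it is equivalent that a uniformly chosen coordinate is almost always negligible. We never take a union bound over the $n$ coordinates.

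It suffices to treat the step activation $f(t)=\mathbf 1\{t>0\}$. For a general $f$, rescale each neuron's parameters so that its weight vector has length $\Gamma$, and give constant neurons the bias $\pm\Gamma$. A nonconstant preactivation then has density at most $C/\Gamma$. As $\Gamma\to\infty$, the law of all outputs therefore converges in total variation to that of the step network, uniformly in the trained weights. For large $\Gamma$ the difference is absorbed in $r_L$.

### A. Readings, logic and converters

A *pool* is a set of neurons in one layer with identical parameters. Every layer contains two reference pools of $nm$ neurons, with states $0$ and $1$ and mean outputs $\bar y^0,\bar y^1$. They extend the ghost neuron of [2]. The *reading* of a pool with mean output $\bar y$ is
$$v=\frac{\bar y-\bar y^0}{\bar y^1-\bar y^0}.$$
When $\bar y^1>\bar y^0$, an affine inequality between the readings of one layer is a linear inequality between its outputs. A single neuron of the next layer can test it.

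Condition on the shared noise and the reference outputs in all layers used by one stage. Almost always, $\bar y^0$ and $\bar y^1$ are within $C\Lambda/\sqrt{nm}$ of $\theta$ and $\theta+\gamma$ in each of these layers. We work on this event and put $\zeta=0$ outside it. Given the states, the readings are then independent Gaussians. A pool of size $p$ and state $s$ has
$$\mathrm Ev=s+O(\Lambda/\sqrt{nm}),\qquad c/p\le\operatorname{Var}v\le C/p . \tag{3}$$

**Logic.** We store a bit in a pool of $\Lambda^2$ neurons, whose reading is almost always within $1/4$ of the bit. The tests $v>1/2$ and $v_1+v_2<3/2$ implement copying and NAND. Each coordinate $i$ gets its own *processor* built from such pools. It contains polynomially many pools in $1/\eta$, so it almost always works without error.

Processors store numbers in $[-8,8)$ as
$$z=-8+\sum_{k=-3}^B2^{-k}z_k,\qquad z_k\in\{0,1\}.$$
The input layer holds $x_0$ in this form, and the output is read from it.

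**Converters.** Let $Q$ denote rounding to the grid $q\mathbb Z$. Suppose that an affine form $V$ in one layer's readings lies in a known interval of length $h$. We compare $V$ with the $O(1+h/q)$ grid midpoints in that interval, using one pool for each. A tree of adders counts the positive answers and yields $Q(V)$. This takes $(1+h/q)\Lambda^{O(1)}$ neurons and $\Lambda^{O(1)}$ layers. Outside its interval the converter returns the nearest endpoint.

If $V$ is Gaussian with variance at least $c/m$, the Fourier series of the sawtooth function gives
$$|\mathrm E[Q(V)-V]|\le\frac q\pi\sum_{k\ge1}\frac1k\exp\Big(-\frac{2\pi^2ck^2}{mq^2}\Big). \tag{4}$$
This is negligible, because $mq^2$ is of order $\eta^{4/3}$.

**Displays.** To *display* a number $z$, copy each of its bits into a pool of $m$ neurons. From the readings $v_k$ of these pools define
$$V(z)=-8+\sum_k2^{-k}v_k,\qquad \hat V(z)=-8+\sum_k2^{-k}Q(v_k).$$
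The analog value $V(z)$ is available to the whole next layer. Each $v_k$ is almost always within $C\Lambda/\sqrt m$ of $0$ or $1$. Converters on these two windows give the processor $\hat V(z)$, using
$$\Lambda^{O(1)}/(q\sqrt m)=\eta^{-2/3}\Lambda^{O(1)} \tag{5}$$
neurons. Note that $|\hat V(z)-V(z)|\le8q$.

### B. Proof of Theorem 1

Consider one stage, with parameters $W,b$ and stored input $x$. It consists of $B$ rounds. A round starts from a stored vector $u$ and has three steps.

1. Display $u$. Processor $i$ measures $(WV(u))_i$ with a converter of step $m^{-1/2}$ and range $[-5,5]$. Call the result $t_i$.
2. Display $u$ and $t$ together in a new layer. Processor $i$ measures $\hat V(u_i)$, $\hat V(t_i)$ and $Q(\Delta_i)$, where $\Delta_i=(WV(u))_i-V(t_i)$. The last converter covers $|\Delta_i|\le C\Lambda/\sqrt m$.
3. Store $z_i=Q(\Delta_i)+\hat V(t_i)$ and $u_i'=2(u_i-\hat V(u_i))$.

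Displayed and stored vectors differ by a negligible vector, so we identify them. Each row of $W$ has $\ell_1$ norm at most $A\sqrt n$. By (3), $(WV(u)-Wu)_i$ is Gaussian with mean $O(\Lambda/\sqrt m)$ and variance $O(1/m)$. Hence, if $|(Wu)_i|\le4$, then $\Delta_i$ almost always lies in its window.

Using exact, unlimited-range rounding in step 2, define
$$e_1=\hat V(u)-V(u),\qquad e_2=\hat V(t)-V(t),\qquad e_3=Q(\Delta)-\Delta .$$
With error-free processing, $z=WV(u)+e_2+e_3$ and $\frac12Wu'=Wu-WV(u)-We_1$. The analog noise cancels in the sum:
$$z+\tfrac12Wu'=Wu+(e_2+e_3-We_1). \tag{6}$$
The stored $u'$ differs from its error-free value by a negligible vector. So the stored quantities satisfy (6) up to a negligible vector on the coordinates with $|(Wu)_i|\le4$.

Given the preceding layers, $e_1$ and $e_2$ each have independent coordinates bounded by $8q$. Their means are negligible by (4). The same holds for $e_3$ after conditioning also on $V(u)$, because the $V(t_i)$ remain independent Gaussians. Subtract these conditional means. The bracket in (6) becomes a negligible vector plus a centered vector $\zeta'$ with covariance at most $Cq^2I$. By Hoeffding's inequality, each $|\zeta_i'|$ is almost always at most $C\Lambda q$.

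Up to a negligible vector, $Wu'=2(Wu-WV(u))-2We_1$. A uniformly chosen coordinate of $Wu'$ is therefore almost always $O(\Lambda/\sqrt m+\Lambda q)$. So the range condition $|(Wu)_i|\le4$ is met in every round after the first.

Start from $u=x$. Let $z^{(k)}$ and $\zeta^{(k)}$ be the vectors $z$ and $\zeta'$ of round $k=0,\dots,B-1$, and sum (6) with weights $2^{-k}$. The sum telescopes, and its last term $2^{-B}Wu^{(B)}$ is negligible. On the coordinates with $|(Wx)_i|\le4$ we obtain
$$\sum_k2^{-k}z^{(k)}=Wx+\zeta+\text{negligible},\qquad \zeta=\sum_k2^{-k}\zeta^{(k)} .$$
The $\zeta^{(k)}$ are martingale differences. Thus $\zeta$ is centered, with covariance at most $Cq^2I\preceq\eta^2I$.

If $|t_i|<3$ in the first round, then almost always $|(Wx)_i|\le4$. In that case processor $i$ outputs $\varphi(b_i+\sum_k2^{-k}z_i^{(k)})$. Otherwise it outputs $\varphi(t_i)$. This is almost always correct, since $(Wx+b+\zeta)_i$ then lies beyond $\pm1$ on the same side as $t_i$. All stored numbers are bounded, so the remainder $r$ in (2) is negligible.

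Only processor $i$, including its converters, depends on row $i$. By (5) and the choice of $m$, it has $\eta^{-2/3}\Lambda^{O(1)}$ neurons in $\Lambda^{O(1)}$ layers. The references add $2nm$ neurons per layer. ∎

### C. Accumulation with depth

Let $d_l^2=\mathrm E\|\tilde x_l-x_l\|^2/n$. If all $\|W_l\|\le1$, then (2) gives
$$d_l\le(d_{l-1}^2+\eta^2)^{1/2}+\text{negligible}.$$
Consequently
$$d_L\le\eta\sqrt L+(L+1)\cdot\text{negligible}. \tag{7}$$
For such networks a redundancy $L^{1/3}\log^CL$ suffices for any fixed accuracy, at every width.

*Proof of Theorem 2(a).* If $K$ is bounded or $L\ge K^3$, output zero. Otherwise apply the construction with $A=3$ and with $\varphi$ equal to clipping to $[-1,1]$. Feed it $\varphi(x_0/\Lambda)$ and multiply its output by $\Lambda$.

As $n\to\infty$, the probability that some $\|W_l\|$ exceeds $3$ tends to zero. The coordinates of $x_l$ tend to standard Gaussians, with converging second moments, so clipping changes $x_l/\Lambda$ negligibly. In the step network $W_l$ is independent of $e=\tilde x_{l-1}-x_{l-1}/\Lambda$, so $\mathrm E\|W_le\|^2=\mathrm E\|e\|^2$. Hence (7) holds in the limit for the scaled network. Take $\eta=K^{-3/2}\log^CK$. ∎

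### D. Periodic neurons

*Proof of Theorem 3.* Take $m=\Lambda^4$, and replace the converters by folding converters, an idea from electro-optics [13] that is related to grid codes [5].

Let $Y$ be a linear form in one layer's outputs, with $|Y|\le2^B$. For $-B\le k\le B$, use pools of $\Lambda^2$ neurons with states $(1+\cos2^kY)/2$ and $(1+\sin2^kY)/2$. Almost always, a bounded number of comparisons determines each phase $2^kY$ to within $1/2$ modulo $2\pi$.

If $2^{k-1}Y$ is known to within $1/2$, then $2^kY$ is known to within $1$. Its measured phase then determines it to within $1/2$. Starting from $|2^{-B-1}Y|\le1/2$, we obtain $Y$ to within $2^{-B}$.

An affine form in the readings is a ratio of two such linear forms, with denominator at least $1/4$. It can therefore be measured with negligible error by $\Lambda^{O(1)}$ neurons. The proof of Theorem 1 now applies with $e_1=e_2=e_3=0$. The range condition still holds because $\Lambda/\sqrt m\to0$. The bound on $\mathcal E$ follows as in Sec. III C. ∎

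## IV. LIMITS OF NOISE MITIGATION

### A. Reduction to one stage

Let $T_l$ consist of $x_0$ and all neuron outputs up to the end of stage $l$. Put
$$\hat x_l=\mathrm E[x_l\mid T_l],\qquad D_l=\tfrac1n\mathrm E\|x_l-\hat x_l\|^2 .$$
Then $D_0=0$ and $\mathcal E\ge D_L$.

The matrix $W_l$ and the noise of stage $l$ are independent of $(x_{l-1},T_{l-1})$. Hence $\mathrm E[x_{l-1}-\hat x_{l-1}\mid T_l,W_l]=0$. The two terms in
$$x_l-\hat x_l=W_l(x_{l-1}-\hat x_{l-1})+(W_l\hat x_{l-1}-\hat x_l)$$
are therefore orthogonal, and
$$D_l=D_{l-1}+U_l,\qquad U_l=\tfrac1n\mathrm E\|W_l\hat x_{l-1}-\hat x_l\|^2 .$$
Parts (b) and (c) of Theorem 2 follow from this identity and the next statement.

**Proposition.** *Suppose $D_{l-1}\le10^{-5}$ and $n\ge n_0(K,L,\sigma,\tau)$. Then $U_l\ge cK^{-3}$ for local designs and $U_l\ge cK^{-3}\log^{-4}K$ for affine designs.*

Write $W=W_l$ and $\hat x=\hat x_{l-1}$. For $l\ge2$ we have $x_{l-1}=(\|x_{l-2}\|/\sqrt n)\,g$ with $g\sim N(0,I)$, and the prefactor tends to $1$ in mean square. For $l=1$ put $g=x_0$. By Markov's inequality, for large $n$,
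$$\Pr(\|\hat x-g\|>0.1\sqrt n)\le0.01 . \tag{8}$$
We treat local designs here and affine designs in Sec. VI C.

### B. Two probabilistic tools

A local design may encode weights and signals arbitrarily, so its preactivations need not be Gaussian. We show that they become Gaussian once a small amount of information is revealed. The approach is in the spirit of low-entropy decompositions [14,15] and of rectangle arguments for inner products [16].

Call a random vector $z$ with mean $\bar z$ and covariance $\Sigma$ *$\lambda$-regular* if
$$\log\mathrm E\,e^{h\cdot(z-\bar z)}\le\lambda\|h\|^2,\qquad \log\mathrm E\,e^{(z-\bar z)^TH(z-\bar z)}\le\operatorname{Tr}H\Sigma+\lambda\|H\|_F^2$$
for all $h$ and all symmetric $H$ with $\|H\|\le1/\lambda$. The second condition is the Hanson–Wright inequality.

Regularity is preserved by linear contractions. Expanding the two conditions to second order gives $\Sigma\preceq2\lambda I$ and, for every symmetric $H$,
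$$\operatorname{Var}\big((z-\bar z)^TH(z-\bar z)\big)\le2\lambda\|H\|_F^2 . \tag{9}$$

**Lemma 1.** *Let $0<\kappa\le1$, and let $\mu$ be a probability measure on the ball of radius $r$ in $\mathbb R^d$. Apart from a remainder of mass at most $0.01$, $\mu$ is a finite mixture of $(4/\kappa^3)$-regular laws $\nu$ with $d\nu/d\mu\le100\,e^{8\kappa r^2}$.*

**Lemma 2.** *Fix $\lambda$. For each $n$, let $a,u$ be independent, centered, $\lambda$-regular vectors of dimension at most $\lambda n$ and norm at most $\lambda\sqrt n$. If $\operatorname{Var}(a\cdot u/\sqrt n)\to s^2$, then $a\cdot u/\sqrt n\to N(0,s^2)$ in law. The limit is unchanged if the laws of $a$ and $u$ are reweighted by densities bounded uniformly in $n$.*

Both lemmas are proved in Sec. VI.

### C. Proof of the Proposition for local designs

Fix a row $w$ of $W$ and condition on the other rows. Let $X_0=w\cdot\hat x$, and let $Z$ be the corresponding coordinate of $\hat x_l$. We show that
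$$\Pr(|Z-X_0|\le\varepsilon)\le\tfrac12\quad\text{for }\varepsilon=cK^{-3/2}, \tag{10}$$
uniformly in the other rows. This gives $U_l\ge\varepsilon^2/2$. We may assume that exactly $K$ neurons are assigned to $w$, numbered $j=1,\dots,K$ in layer order.

**Step 1: each neuron has few active thresholds.** Given $\theta$ and $\gamma$, the law of the output (1) is $C$-Lipschitz in the state, in total variation. In the $K$ assigned neurons, replace $f$ by $\lfloor Jf\rfloor/J$ with $J=\lceil CK\rceil$. This changes all probabilities by at most $0.01$.

For each $j$, generate in advance a table $Y_j(0),\dots,Y_j(J)$, where $Y_j(k)$ has the output law for state $k/J$. Join consecutive entries by maximal couplings. Call $k$ *active* if $Y_j(k)\ne Y_j(k-1)$. Each $k$ is active with probability at most $C/J$, so the expected number of active indices is at most $C$.

Since $f$ is monotone, there are a unit vector $\hat a_j(w)$ and thresholds $t_{j,1}(w)\le\dots\le t_{j,J}(w)$, possibly infinite, with the following property. Almost surely, neuron $j$ outputs $Y_j(\alpha_j)$, where $\alpha_j$ counts the thresholds below $\hat a_j\cdot y^-$.

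Let $\omega$ collect all randomness other than $w$, including the tables. It is independent of $w$. Forcing the levels to take values $\alpha\in\{0,\dots,J\}^K$ makes every output of the stage a function of $\omega$. Let $u_{j,\alpha}(\omega)$ be the resulting input to neuron $j$, and let $Z_\alpha(\omega)$ be the resulting estimate. Put $X_{j,\alpha}=\hat a_j\cdot u_{j,\alpha}$. The true levels solve, layer by layer,
$$\alpha_j=\#\{k:X_{j,\alpha}>t_{j,k}\}.$$

Condition on $w$, the table $Y_j$, the shared noise and all layers before the one feeding neuron $j$. The outputs of that layer are then independent Gaussians with variance at least $\sigma^2$. So $\hat a_j\cdot y^-$ has density at most $C$. Taking $\rho=c/K$, with probability at least $0.99$ no assigned neuron comes within $2\rho$ of an active threshold.

Call an outcome a *success* if these margins hold and $|Z-X_0|\le\varepsilon$. It suffices to show that success has probability at most $0.4$.

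**Step 2: regular pieces.** Discard the outcomes in which one of the following fails:
$$\|w\|\le2,\quad\|g\|\le2\sqrt n,\quad\|\hat x-g\|\le0.1\sqrt n,\quad\max_{j,\alpha}\|u_{j,\alpha}\|\le C\sqrt{Kn}.$$
Each condition concerns $w$ alone or $\omega$ alone. The discarded probability is at most $0.01+o(1)$, by (8) and the law of large numbers. All $X$'s are now $o(n)$. We may therefore clip the thresholds and the $Z_\alpha$ to $[-n,n]$ without losing any success.

Partition the values of $w$ into cells on which every $t_{j,k}$ varies by at most $1/n$. Partition the values of $\omega$ into cells on which every $Z_\alpha$ varies by at most $1/n$. Polynomially many cells in $n$ suffice. Discard those with probability below $e^{-\sqrt n}$, at a cost $o(1)$.

Within each cell, apply Lemma 1 to
$$a=\sqrt n\,(w,\hat a_1,\dots,\hat a_K)\qquad\text{or}\qquad u=(g,\ \hat x-g,\ (u_{j,\alpha})_{j,\alpha}),$$
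respectively. These vectors have dimension $O_K(n)$ and norm $O_K(\sqrt n)$. Choose $\kappa$ small in terms of $K$. Apart from total probability $0.03+o(1)$, the law of $(w,\omega)$ is then a mixture of products of *pieces*. In each piece, $a$ or $u$ is $\lambda(K)$-regular, and the density relative to the original law is at most $\exp(10^{-5}n)$.

Fix a pair of pieces. We claim that any two successful outcomes in it, with values $X$ and $X'$, satisfy
$$\max_{j,\alpha}|X_{j,\alpha}-X'_{j,\alpha}|\le\rho\quad\Longrightarrow\quad|X_0-X_0'|\le3\varepsilon . \tag{11}$$

Let $\alpha$ and $\alpha'$ be their true levels. We show by induction that $Y_j(\alpha_j')=Y_j(\alpha_j)$ in the tables of the first outcome. If this holds in earlier layers, then $X_{j,\alpha'}=X_{j,\alpha}$. Hence $X'_{j,\alpha'}-t'_{j,k}$ is within $\rho+1/n$ of $X_{j,\alpha}-t_{j,k}$. By the margin condition, the two have the same sign for every active $k$. No active index separates $\alpha_j$ from $\alpha_j'$, which completes the induction.

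It follows that $Z_{\alpha'}=Z_\alpha$, and so $|Z'_{\alpha'}-Z_\alpha|\le1/n$. This proves (11).

**Step 3: a common Gaussian direction.** Let $\Sigma_w$ and $\Sigma_g$ be the covariances of $\sqrt n\,w$ and $g$ in the two pieces. Both laws have relative entropy at most $10^{-5}n$ from the standard Gaussian. Since Gaussians maximize entropy, the eigenvalues $t$ of either matrix satisfy
$$\sum(t-1-\log t)\le2\cdot10^{-5}n .$$
At most $0.005n$ of them lie outside $[0.9,1.1]$. Let $\Pi$ be the orthogonal projection onto the intersection of the two spectral subspaces for this interval. Then
$$\operatorname{rank}\Pi\ge0.9n,\qquad\|(\Sigma_w-I)\Pi\|\le0.1,\qquad\|(\Sigma_g-I)\Pi\|\le0.1 .$$
Introduce the auxiliary variable $X_*=w\cdot\Pi g$.

Each of $X_0$, $X_{j,\alpha}$ and $X_*$ has the form $a^TMu/\sqrt n$ with $\|M\|\le2$. Expanding about the means of $a$ and $u$ gives
$$X=X^\circ+X^a+X^u+\text{const}.$$
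Here $X^\circ$ is bilinear in the centered vectors, $X^a$ depends only on $a$, and $X^u$ only on $u$. By regularity all three have bounded variance.

Lemma 2 and the Cramér–Wold device show that the vector $X^\circ$ is asymptotically Gaussian. It is also asymptotically independent of $(X^a,X^u)$. To see this, apply the last sentence of Lemma 2 to the events that $X^a$ and $X^u$ lie in given boxes. These statements hold uniformly over pairs of pieces, since the lemma applies along any sequence of pairs.

For centered blocks $a',a''$ of $a$ and $u',u''$ of $u$, independence gives
$$\mathrm E[(a'\cdot u')(a''\cdot u'')]=\langle\operatorname{Cov}(a',a''),\operatorname{Cov}(u',u'')\rangle_F .$$
We also have $\|\operatorname{Cov}(a',a'')\|_F^2\le\|\operatorname{Cov}a''\|\,\mathrm E\|a'\|^2$. Together with the bounds on $\Pi$, these yield
$$0.7\le\operatorname{Var}X_*^\circ\le1.21,\qquad|\operatorname{Cov}(X^\circ_{j,\alpha},X^\circ_*)|\le C\sqrt K .$$
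Splitting $\hat x=g+(\hat x-g)$ in the same formula yields
$$\operatorname{Cov}(X_0^\circ,X_*^\circ)\ge0.9\cdot0.79-1.1\cdot2\cdot0.1>0.49 .$$

Regress the Gaussian approximation of $X^\circ$ on its component $X_*^\circ$. The law of $(X_0,(X_{j,\alpha}))$ is then within $o(1)$, in Prokhorov distance, of the law of $N\mathbf d+\mathbf X$. Here $N$ is a standard Gaussian independent of $\mathbf X$, and the deterministic vector $\mathbf d$ satisfies
$$\mathbf d_0\ge0.4,\qquad|\mathbf d_{j,\alpha}|\le C\sqrt K . \tag{12}$$

**Step 4: success is rare along this direction.** Let $S$ be the set of values of $(X_0,(X_{j,\alpha}))$ taken on successes. A small fixed neighbourhood $S^+$ of $S$ satisfies (11) with $\rho/2$ and $4\varepsilon$ in place of $\rho$ and $3\varepsilon$.

Fix $\mathbf X$ and put $h=c\rho/\sqrt K\le1$. Suppose that two values $N,N'$ with $|N-N'|\le h$ both give points of $S^+$. By (11) and (12), $|N-N'|\le10\varepsilon$. Every interval of length $h$ thus contains a set of such values of length at most $10\varepsilon$. Their total Gaussian measure is at most $10\varepsilon(1/h+1)$.

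For $\varepsilon=h/100=cK^{-3/2}$ this is at most $0.2$. Averaging over the pieces, success has probability at most $0.23+o(1)$. This proves (10). ∎

## V. DISCUSSION AND CONCLUSION

The upper and lower bounds have the same origin. A layer of $Kn$ bounded neurons can raise an $n$-dimensional signal above the noise by a factor $\sqrt K$. A monotone neuron supplies only a bounded number of effective thresholds, so $K$ of them improve the resolution by a further factor $K$. Pooling uses only the first factor, and the construction of Sec. III uses both.

This quantifies the competition between depth and noise identified in [1]. For the wide Gaussian network at a fixed small error, the reachable depth is of order $K$ with pooling. It is $K^3$, up to logarithms, with the best local design, and affine designs cannot improve that exponent. With sinusoidal neurons it is at least $\exp(K^c)$. The shape of the activation therefore decides whether the cost of depth is polynomial or polylogarithmic.

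The results have limits. The construction assumes exact weights, freely adjustable gain and digital input and output, and its logarithmic factors have not been optimized. It is a statement about scaling, and we claim no advantage at small $K$. The lower bounds take the width to infinity first and concern strictly layered hardware. Whether a design that is neither local nor affine can beat the exponent 3 remains open.

## VI. METHODS

### A. Proof of Lemma 1

Over points $z_0\in\mathbb R^d$ and positive definite matrices $P$, maximize
$$\Phi(z_0,P)=\log\int e^{-\kappa(z-z_0)^T(I+P)(z-z_0)}\,d\mu(z)+\kappa(\log\det P-\operatorname{Tr}P).$$
The function is continuous. It tends to $-\infty$ when $z_0$ escapes or when $P$ degenerates or diverges, so a maximizer exists. Let $\nu$ be the probability measure proportional to the integrand at the maximizer, and let $\Sigma$ be its covariance.

Stationarity shows that $z_0$ is the mean of $\nu$ and that $P^{-1}=I+\Sigma$. In particular $P\preceq I$ and $\|z_0\|\le r$. The exponent therefore lies in $[-8\kappa r^2,0]$, and $d\nu/d\mu\le e^{8\kappa r^2}$.

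Now use that the maximum is global. Shifting $z_0$ by $(I+P)^{-1}h/(2\kappa)$ cannot increase $\Phi$, which gives
$$\log\mathrm E_\nu e^{h\cdot(z-z_0)}\le\frac{h^T(I+P)^{-1}h}{4\kappa}\le\frac{\|h\|^2}{4\kappa}.$$
Hence $\Sigma\preceq I/(2\kappa)$ and $\|P^{-1}\|\le2/\kappa$.

Next let $H$ be symmetric with $\|H\|\le\kappa^2/4$. Put $M=P^{-1/2}HP^{-1/2}/\kappa$, so that $\|M\|\le1/2$. Replacing $P$ by $P-H/\kappa$ cannot increase $\Phi$ either, so
$$\log\mathrm E_\nu e^{(z-z_0)^TH(z-z_0)}\le-\kappa\log\det(I-M)-\operatorname{Tr}H\le\operatorname{Tr}H\Sigma+\frac4{\kappa^3}\|H\|_F^2 .$$
The last step uses $-\log(1-t)\le t+t^2$ for $|t|\le1/2$. Thus $\nu$ is $(4/\kappa^3)$-regular.

Subtract $e^{-8\kappa r^2}\nu$ from $\mu$, and repeat with the normalized remainder. The remaining mass decreases geometrically. Stop when it falls below $0.01$. ∎

### B. Proof of Lemma 2

In this proof, constants may depend on $\lambda$ and on the bound for the densities. Let $\nu$ be the original law of $a$ and $\nu'$ the reweighted law. Let $\Sigma_a,\Sigma_u$ be the original covariances, so that $\operatorname{Tr}\Sigma_u\Sigma_a/n\to s^2$. Put $v=u/\sqrt n$.

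Fix a small $\delta>0$. For $\delta'\in[\delta,2\delta]$, observe $h=\delta'a+\sqrt{\delta'}\,G$, where $G$ is an independent standard Gaussian vector. The conditional law of $a$ given $h$ is
$$\nu_h(da)\propto e^{h\cdot a-\delta'\|a\|^2/2}\,\nu'(da).$$
Denote its mean and covariance by $m(h)$ and $\Sigma(h)$. We use the identity [15, Eq. (2.25)]
$$\frac d{d\delta'}\mathrm E\operatorname{Tr}\Sigma(h)=-\mathrm E\|\Sigma(h)\|_F^2 .$$
Since $0\le\operatorname{Tr}\Sigma(h)\le Cn$, we can choose $\delta'$ so that
$$\mathrm E\|\Sigma(h)\|_F^2\le Cn/\delta . \tag{13}$$

With probability tending to one, $\|h+tv\|\le C\sqrt{\delta n}$ for all $|t|\le1$. For any $h'$ in that ball and large $n$, we have $\log(d\nu_{h'}/d\nu)\le C\sqrt\delta\,n$. The entropy inequality then gives, for every bounded function $F$,
$$\mathrm E_{\nu_{h'}}F\le C\sqrt\delta\,n+\log\mathrm E_\nu e^F .$$
Apply this to linear functions and to $F=\pm\delta^{1/4}a^T\Sigma_ua$, and use the regularity of $\nu$. We obtain
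$$\|m(h')\|^2\le C\sqrt\delta\,n,\qquad\big|\operatorname{Tr}\Sigma_u\Sigma(h')-\operatorname{Tr}\Sigma_u\Sigma_a\big|\le C\delta^{1/4}n . \tag{14}$$

Now put
$$F(h,v)=v^T\Sigma(h)v-\operatorname{Tr}\Sigma_u\Sigma(h)/n .$$
Since $h$ and $v$ are independent, (9) and (13) give $\mathrm EF(h,v)^2\le C/(\delta n)$. Given $a$ and $v$, the vector $h+tv$ is a shift of a Gaussian with covariance $\delta'I$. By the Cauchy–Schwarz inequality, uniformly in $|t|\le1$,
$$\mathrm E|F(h+tv,v)|\le e^{\lambda^2/(2\delta)}\big(\mathrm EF(h,v)^2\big)^{1/2}\longrightarrow0 . \tag{15}$$

Consider the conditional cumulant generating function
$$\psi(t)=\log\mathrm E_{\nu_h}e^{t\,v\cdot(a-m(h))}.$$
It satisfies $\psi(0)=\psi'(0)=0$ and $\psi''(t)=v^T\Sigma(h+tv)v$. Integrate twice and use (14) and (15). With probability tending to one,
$$\sup_{|t|\le1}|\psi(t)-s^2t^2/2|\le C\delta^{1/4}.$$
By (14) also $\mathrm E(v\cdot m(h))^2\le C\sqrt\delta+o(1)$.

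Finally, let $\delta\to0$ sufficiently slowly with $n$. Convergence of moment generating functions on an interval around zero implies convergence in law. So the conditional law of $v\cdot(a-m(h))$ given $(h,v)$ converges in probability to $N(0,s^2)$. Since $v\cdot m(h)\to0$ in probability, the lemma follows. ∎

### C. Proof of the Proposition for affine designs

Put $\varepsilon=K^{-3/2}\log^{-2}K$ and $\delta=\varepsilon\sqrt K$. Let $\hat g=g/\|g\|$ and $z=\sqrt n\,W\hat g$. With a fresh standard Gaussian vector $z''$, define
$$z'=\sqrt{1-\varepsilon^2}\,z+\varepsilon z'',\qquad W'=W+(z'-z)\hat g^T/\sqrt n .$$
Given $g$, the pair $(W,W')$ is exchangeable. The entries of $W'-W$ are uncorrelated and have variance at most $2\varepsilon^2/n^2$.

Let $\mathbb P$ be the joint law of the earlier stages, $g$, $W$, $W'$, the shared noise and the outputs of stage $l$, when the stage is programmed with $W$. Let $\mathbb P'$ be the same law when it is programmed with $W'$. We first show that their relative entropy is at most $Cn$.

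Fix a neuron that depends on $W$, with weights $a$ and bias $\beta$, and fix a threshold $t$. Choose $R=C\sqrt{Kn}$ so that its input satisfies $\|y^-\|\le R/2$ with probability $1-o(1)$. Let $p=(Ra,\beta-t)$, and let $\Delta p$ be the change in $p$ when $W$ is replaced by $W'$.

On the event $\|y^-\|\le R/2$, this replacement can move the preactivation across $t$ only if
$$|a\cdot y^-+\beta-t|\le2\|\Delta p\| .$$
There are two cases.

* If $R\|a\|\ge\|p\|/2$, the noise in $y^-$ bounds the probability of this by $CR\|\Delta p\|/\|p\|$.
* Otherwise the left side is at least $\|p\|/2$, so a crossing requires $\|\Delta p\|\ge\|p\|/4$.

In both cases the crossing probability is at most
$$C\,\mathrm E\min\{1,R\|\Delta p\|/\|p\|\}+o(1). \tag{16}$$

Let $\bar p^2=\mathrm E\|p\|^2$. If $\bar p=0$ there is no crossing. Since $p$ is affine in $W$, we have $\mathrm E\|\Delta p\|^2\le2\varepsilon^2\bar p^2/n$. The vector $\|g\|\Delta p$ is a polynomial of degree two in the independent Gaussians $g$ and $z'-z$. By Gaussian hypercontractivity, $R\|\Delta p\|\le C\delta\log(1/\delta)\,\bar p$ outside an event of probability $\delta+o(1)$.

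The Carbery–Wright inequality [17] states that a Gaussian polynomial $F$ of degree at most two satisfies $\Pr(|F|\le s^2\,\mathrm E|F|)\le Cs$. Applied to $\|p\|^2$, it gives $\Pr(\|p\|\le s\bar p)\le Cs$. Therefore (16) is at most
$$C\delta\log^2(1/\delta)+o(1)\le C/K$$
for large $n$, uniformly in $t$.

Integrating over $t$ against $df$ shows that the neuron's states under the two programs, for the same input, satisfy $\mathrm E|s-s'|\le C/K$. The relative entropy between the corresponding output laws is at most $C|s-s'|$. At most $Kn$ neurons depend on $W$, so the chain rule gives
$$D(\mathbb P\|\mathbb P')\le Cn . \tag{17}$$

For a small constant $r$, consider the event
$$E=\{\|W\hat x-\hat x_l\|\le r\varepsilon\sqrt n,\ \ \hat g\cdot\hat x\ge\sqrt n/2\},$$
where $\hat x_l$ is the same function of $T_l$ under both laws. If $U_l\le r^2\varepsilon^2/4$, then $\mathbb P(E)\ge1/2$ by Markov's inequality and (8).

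Under $\mathbb P'$, condition on the earlier stages, $g$, $W'$ and the outputs of stage $l$. Then
$$W\hat x=W'\hat x+(z-z')\,(\hat g\cdot\hat x)/\sqrt n,$$
and $z$ is Gaussian with covariance $\varepsilon^2I$. Hence $\mathbb P'(E)\le(Cr)^n$. It follows that
$$D(\mathbb P\|\mathbb P')\ge\frac n2\log\frac1{Cr}-\log2 .$$
For small enough $r$ this contradicts (17). Thus $U_l\ge c\varepsilon^2=cK^{-3}\log^{-4}K$. ∎

## REFERENCES

1. N. Semenova, L. Larger and D. Brunner, "Understanding and mitigating noise in trained deep neural networks," arXiv:2103.07413.
2. N. Semenova and D. Brunner, "Noise mitigation strategies in physical feedforward neural networks," arXiv:2204.09461.
3. D. A. Maksimov, V. M. Moskvitin and N. Semenova, "Internal noise in deep neural networks: interplay of depth, neuron number, and noise injection step," arXiv:2604.08117.
4. G. Kosmella, R. Stabile and J. Sanders, "Noise-resilient designs for optical neural networks," arXiv:2308.06182.
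5. A. Zlokapa, A. K. Tan, J. M. Martyn, I. R. Fiete, M. Tegmark and I. L. Chuang, "Fault-tolerant neural networks from biological error correction codes," arXiv:2202.12887.
6. P. Mannocci, G. Larelli, M. Bonomi and D. Ielmini, "Achieving high precision in analog in-memory computing systems," npj Unconventional Computing, doi:10.1038/s44335-025-00044-2.
7. R. M. Roth, "Analog error-correcting codes," IEEE Trans. Inf. Theory **66**, 4075 (2020).
8. J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies* (Princeton, 1956).
9. H. S. Black, "Translating system," U.S. Patent 1,686,792 (1928).
10. J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, I," IEEE Trans. Inf. Theory **12**, 172 (1966).
11. R. Genov and G. Cauwenberghs, "Charge-mode parallel architecture for vector–matrix multiplication," IEEE Trans. Circuits Syst. II **48**, 930 (2001).
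12. B. Widrow and I. Kollár, *Quantization Noise* (Cambridge, 2008).
13. H. F. Taylor, "An electrooptic analog-to-digital converter," Proc. IEEE **63**, 1524 (1975).
14. R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," arXiv:1811.11530.
15. A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," arXiv:2109.00709.
16. A. Rao and A. Yehudayoff, "Anti-concentration and the exact Gap-Hamming problem," arXiv:2201.01374.
17. A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," Math. Res. Lett. **8**, 233 (2001).
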